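\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usetikzlibrary{fit}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PSpace}{\textup{\textsc{PSpace}}}
\newcommand{\NL}{\textup{\textsc{NL}}}

\title{On the Complexity of Strong Periodic D-Detectability:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete event system is strongly periodically D-detectable if, on every trajectory and at bounded intervals, the observations tell apart all pairs of states from a given list. Balun and Masopust proved that deciding this property for finite automata is \PSpace-complete, even with two observable and no unobservable events. We give a shorter proof of their theorem. As in their work, hardness comes from the intersection emptiness problem for deterministic automata over two letters. Our reduction keeps these automata and their alphabet as they are. It needs neither a third event nor a subsequent binary encoding, and its correctness follows from a one-line description of the observations that fail to distinguish the listed states.
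\end{abstract}

\section{Introduction}

Detectability, defined by Shu et al.~\cite{SLY}, expresses that the state of a discrete event system (DES) can be inferred from the events observed so far. Shu and Lin~\cite{SL} proposed a weaker requirement, D-detectability, under which only specified pairs of states have to be told apart. For systems modeled by finite automata, they gave polynomial-time tests for strong detectability, strong periodic detectability, and strong D-detectability. Masopust~\cite{M} showed that the first two problems are \NL-complete, and Zhang~\cite{Z17} that weak (periodic) detectability is \PSpace-complete.

Strong \emph{periodic} D-detectability behaves differently from the other strong variants. Shu and Lin~\cite{SL} characterized it by the cycles of the observer, an automaton of exponential size, and Balun and Masopust~\cite{BMconf,BM} proved that deciding it is \PSpace-complete. Their theorem~\cite[Theorem~3]{BM} includes hardness for systems with two events, both observable. These works assume that the system has no deadlocks and no cycles of unobservable events; Zhang~\cite{Z21} proved the upper bound without these assumptions. We know of no other proof of the lower bound.

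Balun and Masopust start from $n$ deterministic automata over two letters. A third event marks the end of a string and records, on a cycle of $n$ new states, which automata accept it. The record then rotates forever, so that a single state of the cycle inspects all $n$ answers in turn. To return to two events, they encode the letters by strings and subdivide the transitions.

In this paper, we prove the same theorem with a simpler reduction. We take the starting problem and the rotating cycle from Balun and Masopust. The new observation is that the definition of the property already supplies an end marker. Call the two letters $a$ and $b$, and suppose that the specified states are distinguished after every $b$. A trajectory on which they are eventually never distinguished then has a \emph{last} $b$, and this $b$ can mark the end of the string. We therefore let every $b$ erase the cycle and write a new record on it. The third event and the encoding disappear, and a single formula, (\ref{eq:bad}) below, replaces the analysis of the observer. Table~\ref{tab} compares the two reductions. The upper bound is a standard argument, which we include so that the proof is complete.

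\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
 & Balun and Masopust~\cite{BM} & this paper\\
\midrule
end of the string & a third event & the last $b$\\
encoding of the events & $0\mapsto ba$, $1\mapsto bb$ & none\\
transitions of the input automata & subdivided & kept\\
number of states & $3m+n+1$ & $m+n+1$\\
\bottomrule
\end{tabular}
\caption{The two reductions, applied to $n$ total deterministic automata over two letters with $m$ states altogether}
\label{tab}
\end{table}

\section{Preliminaries and Definitions}

We use the notation of~\cite{BM}. A \emph{DES} is a tuple $G=(Q,\Sigma,\delta,I)$ consisting of a finite set of states $Q$, a finite set of events $\Sigma$, a set of transitions $\delta\subseteq Q\times\Sigma\times Q$, and a set of initial states $I\subseteq Q$. Its \emph{trajectories} are the labels of the infinite paths that start in $I$. They form the set $L^\omega(G)$, and $Pr(s)$ stands for the set of finite prefixes of a trajectory $s$.

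The events of a given set $\Sigma_o\subseteq\Sigma$ are \emph{observable}, and the projection $P\colon\Sigma^*\to\Sigma_o^*$ deletes all other events. For $X\subseteq Q$ and $u\in\Sigma_o^*$, let $R(X,u)$ be the set of states reachable from $X$ under some string $t$ with $P(t)=u$. Thus $R(I,u)$ is the \emph{estimate} of the current state after the observation $u$, and $R(R(X,u),v)=R(X,uv)$. We write $\varepsilon$ for the empty string.

It is customary to require that every state has an outgoing transition (\emph{deadlock freedom}) and that every cycle contains an observable event. Our upper bound uses neither requirement, and the systems in our lower bound meet both. The result therefore holds with or without them.

A \emph{total DFA} $\A$ is a finite automaton with one initial state, a set of marked states, and exactly one transition from each state under each letter. Its language $L(\A)$ consists of the strings leading from the initial state to a marked state.

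\subsection{Two Facts from Complexity Theory}

We rely on two classical results. By Savitch~\cite{S}, every problem solvable in nondeterministic polynomial space is in \PSpace, and hence so is its complement. By Kozen~\cite{K}, the following \emph{intersection emptiness problem} is \PSpace-complete: given total DFAs $\A_0,\dots,\A_{n-1}$ over $\{a,b\}$, where $n\ge1$ is part of the input, decide whether $\bigcap_{i}L(\A_i)=\emptyset$. This two-letter form is also the starting point of~\cite{BM}.\footnote{It follows from the form with an arbitrary alphabet $\{e_0,\dots,e_{d-1}\}$ in the usual way. Give each DFA a counter $j$ modulo $d$, initially $0$; let $a$ increment $j$, and let $b$ apply $e_j$. Every language is replaced by its preimage under the same surjective map, so emptiness of the intersection is unchanged.}

\section{Definition of the D-Detectability Problem}

A \emph{specification} for a DES $G=(Q,\Sigma,\delta,I)$ is a set $T_{spec}\subseteq Q\times Q$ of pairs to be distinguished. We call a set $X\subseteq Q$ \emph{bad} if $(X\times X)\cap T_{spec}\ne\emptyset$. Following Shu and Lin~\cite{SL}, $G$ is \emph{strongly periodically D-detectable} with respect to $P$ and $T_{spec}$ if there is a bound $N\in\mathbb{N}$ such that
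\begin{multline}\label{eq:def}
(\forall s\in L^\omega(G))\,(\forall t\in Pr(s))\,(\exists t'\in\Sigma^*)\\
tt'\in Pr(s)\ \land\ |P(t')|<N\ \land\ R(I,P(tt'))\text{ is not bad}.
\end{multline}
The input of the decision problem consists of $G$, $\Sigma_o$, and $T_{spec}$.

\section{Results}

We now prove the theorem of Balun and Masopust.

\begin{thm}\label{thm}
Strong periodic D-detectability of DESs is \PSpace-complete. It remains \PSpace-hard for deadlock-free DESs with two observable events, no unobservable events, and a specification consisting of one pair of distinct states.
\end{thm}

\begin{proof}
\emph{Membership.} We use the cycle criterion of Shu and Lin~\cite{SL} (see also Zhang~\cite{Z21}), in a form that keeps the current state next to its estimate. Consider the graph on $Q\times2^Q$ with an edge labeled $e$ from $(q,X)$ to $(q',R(X,P(e)))$ whenever $(q,e,q')\in\delta$. Its initial vertices are $(q,R(I,\varepsilon))$ for $q\in I$, and a vertex $(q,X)$ is bad if $X$ is bad. The infinite paths from initial vertices spell exactly the trajectories of $G$, and after a prefix $t$ the second component is $R(I,P(t))$.

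If a cycle of bad vertices is reachable, then going around it forever violates (\ref{eq:def}) for every $N$. Conversely, if (\ref{eq:def}) fails for $N=|Q|2^{|Q|}+1$, then some path from an initial vertex has $N$ consecutive bad vertices, and two of them coincide. Thus the property fails if and only if a cycle of bad vertices is reachable. Such a cycle, and a path to it, can be guessed edge by edge in polynomial space. By Savitch's theorem, the problem is in \PSpace.

\smallskip
\emph{Hardness.} Let $\A_0,\dots,\A_{n-1}$ be total DFAs over $\{a,b\}$. All subscripts are read modulo $n$. Let $G$ be the disjoint union of these automata, with their initial states forming $I$, extended by new states $r_0,\dots,r_{n-1},z$ and by the transitions
\[
\begin{array}{ll}
(q,b,r_i) & \text{for every $i$ and every marked state $q$ of $\A_i$},\\[2pt]
(r_i,a,r_{i-1}) & \text{for every $i$},\\[2pt]
(q,a,z) & \text{for every state $q$ of $G$, including $z$};
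\end{array}
\]
see Fig.~\ref{fig}. Both events are observable, and $T_{spec}=\{(r_0,z)\}$. The DES $G$ is deadlock free and computable in polynomial time.

Since the DFAs are total, $G$ generates every string, and so $z\in R(I,u)$ if and only if $u$ ends with $a$. The paths from $I$ to $r_0$ are those that read a string $w\in L(\A_i)$ in some $\A_i$, move to $r_i$ under $b$, and then read $a^k$ with $k\equiv i\pmod n$. Therefore,
\begin{equation}\label{eq:bad}
R(I,u)\text{ is bad}\iff u=wba^k\text{ for some }k\ge1\text{ and }w\in L(\A_k).
\end{equation}
Here $u$ determines $w$ and $k$, because the displayed $b$ is the last $b$ of $u$.

If $w\in\bigcap_iL(\A_i)$, then by (\ref{eq:bad}) all estimates along the trajectory $wba^\omega$ are bad from the prefix $wba$ on. Hence (\ref{eq:def}) fails for every $N$.

Conversely, if (\ref{eq:def}) fails for $N=n$, then $n$ consecutive prefixes of some trajectory have bad estimates. By (\ref{eq:bad}), each of them contains $b$ and ends with $a$, so they are
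\[
wba^k,\ wba^{k+1},\ \dots,\ wba^{k+n-1}
\]
for a single string $w$ and some $k\ge 1$. By (\ref{eq:bad}) again, $w$ is accepted by $\A_k,\dots,\A_{k+n-1}$, that is, by all $n$ automata.

Thus $G$ is strongly periodically D-detectable if and only if $\bigcap_iL(\A_i)=\emptyset$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,thick,
  st/.style={circle,draw,minimum size=8mm,inner sep=1pt},
  dfa/.style={rectangle,rounded corners,draw,minimum width=14mm,minimum height=8mm}]
  \foreach \i in {0,1,2}{
    \node[dfa] (A\i) at (2.3*\i,1.7) {$\A_{\i}$};
    \node[st] (r\i) at (2.3*\i,0) {$r_{\i}$};
    \draw[->] (A\i) -- node[right] {$b$} (r\i);
  }
  \draw[->] (r2) -- node[above] {$a$} (r1);
  \draw[->] (r1) -- node[above] {$a$} (r0);
  \draw[->] (r0) to[bend right=30] node[below] {$a$} (r2);
  \coordinate (low) at (2.3,-1.2);
  \node[draw,dashed,rounded corners,inner sep=3mm,fit=(A0)(A2)(low)] (all) {};
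  \path (all.east) ++(1.8,0) node[st] (z) {$z$};
  \draw[->] (all.east) -- node[above] {$a$} (z);
  \path[->] (z) edge[loop above] node {$a$} (z);
\end{tikzpicture}
\caption{The DES $G$ for $n=3$. The $b$-transitions shown leave the marked states of the DFAs. Every state in the dashed box has an $a$-transition to $z$.}
\label{fig}
\end{figure}

The next example shows the construction on two small instances.

\begin{exmp}
Let $\A_0$ and $\A_1$ be the two-state DFAs for the strings of even and of odd length, respectively. Balun and Masopust~\cite{BM} use this instance as well and obtain a DES with fifteen states; ours has seven. By (\ref{eq:bad}), a bad estimate requires $u=wba^k$ with $|w|\equiv k\pmod 2$, which makes $|u|$ odd. Hence (\ref{eq:def}) holds with $N=2$, in agreement with the empty intersection.

To see the role of $z$, take instead $L(\A_0)=\{a,b\}^*$ and $L(\A_1)=\emptyset$. Along $b^\omega$, the record on the cycle is rewritten at every step and never rotates. After each step the estimate contains $r_0$, although the intersection is empty. These estimates are not bad, because they do not contain~$z$.\hfill$\diamond$
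\end{exmp}

\section{Conclusions}

We have reproved that strong periodic D-detectability of finite automata is \PSpace-complete, including hardness for two observable and no unobservable events, using only the theorems of Kozen and Savitch. The simplification comes from letting the last occurrence of an ordinary letter serve as the end marker, so that the reduction works directly over the two letters of its input.

\end{document}
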